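\documentclass[aps,prr,preprint,tightenlines]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\rin}{r_{\text{in}}}
\newcommand{\rPC}{r_{\text{PC}}}
\newcommand{\wPC}{\mathbf{w}_{\text{PC}}}
\newcommand{\kPC}{\mathbf{k}_{\text{PC}}}
\newcommand{\ks}{\mathbf{k}_{\text{sacc}}}
\newcommand{\Om}{\mathbf{\Omega}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bd}{\mathbf{d}}

\begin{document}

\title{A three-square Lyapunov function simplifying the stability proof for a two-stage model of systems consolidation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In systems consolidation, a site that learns from errors passes its memory to a second site that does not receive them. Alemi, Aksay, and Goldman found that a two-stage model of this process is stable when the ratio of late- to early-stage learning rates is at most $1-\mu$, where $\mu<1$ bounds the relative perturbation of the error signal. Their convergence argument requires a bound on the second derivative of a Lyapunov function, followed by Barbalat's lemma. Here we remove both steps. A sum of three squares obeys a linear differential inequality on the whole range of learning rates, including its endpoint, and one integration gives stability and a decay rate together. No smoothness of the input or perturbation is needed. The weights converge to their targets provided that the squared input has infinite integral, a condition that is also necessary. The same calculation gives the corresponding stability result for the oculomotor neural integrator. There the errors vanish if the firing rates and their derivatives are bounded, and the weights converge if the rates are also persistently exciting.
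\end{abstract}

\maketitle

\section{Introduction}

Many memories are not kept where they are first formed. In models of cerebellar motor learning, an error signal modifies synapses in the cerebellar cortex, whose output then instructs a downstream site that holds the lasting trace \cite{bhasin,alemi}. The downstream site never sees the error, yet each change it makes alters the error seen upstream. It is therefore not obvious that this transfer, called systems consolidation, settles down.

Alemi, Aksay, and Goldman \cite{alemi} gave a condition under which it does. Let $\alpha$ be the ratio of the late to the early learning rate, and suppose that the error signal is perturbed by at most a fraction $\mu$ of its size. Their main result (Sec.~II\,C\,1 of Ref.~\cite{alemi}) is that a two-stage toy model with $0<\alpha\le 1-\mu$ is uniformly globally stable and, given sustained input, converges. They extend it to the tuning of a recurrent integrator circuit.

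Their proof, the only one we know of, follows a standard route in adaptive control \cite{slotine}. A sum $L$ of two squared errors is shown not to increase, and Lyapunov's theorem for non-autonomous systems gives stability. Convergence is treated separately: the input and perturbation are taken to be smooth and bounded with bounded derivatives, $\ddot L$ is shown to be bounded, and Barbalat's lemma gives $\dot L\to0$. One must then still pass from $\dot L$ to the weights. At $\alpha=1-\mu$ this needs an additional argument, because the gain error drops out of the bound on $\dot L$.

Here we replace these steps with a single inequality. We keep the two squares of Ref.~\cite{alemi} and add a third, that of the early-stage weight. In the toy model, the resulting function decays at a rate proportional to its own value times the squared input. Stability follows by integration, and so does convergence whenever the squared input has infinite integral. We then reuse the calculation for the integrator, where convergence needs further conditions on the firing rates. The proofs invoke no stability theorem and no result of Ref.~\cite{alemi}.

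\section{Results}

\subsection{The toy model and its error variables}

In the model of Ref.~\cite{alemi}, an input $\rin(t)$ drives the output through an early-stage weight $w_1$ and a late-stage weight $w_2$. The target gain is a constant $w^*$, and the output error is $e=(w_1+w_2-w^*)\rin$. The weights obey
\begin{equation}
\dot w_1=-\eta_1\rin\,(e+\xi),\qquad
\dot w_2=\eta_2\rin^2\,w_1,\qquad |\xi|\le\mu|e|,
\label{model}
\end{equation}
with $\eta_1>0$, $\mu\ge0$, and $\alpha=\eta_2/\eta_1$. We require only that $\rin$ be locally square integrable. Within its bound, the perturbation $\xi$ may be discontinuous and may depend on the weights. Conventions on solutions and stability are collected in the Appendix.

Denote the early-stage weight, the consolidation error, and the gain error by
\[
x=w_1,\qquad y=w_2-w^*,\qquad z=x+y .
\]
As is usual for a sector-bounded term \cite{khalil}, we treat the perturbation as a time-varying gain. Along a given solution, put $g=1+\xi/e$ where $e\ne0$, and $g=1$ elsewhere. Then $e+\xi=ge$, and Eq.~\eqref{model} becomes
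\begin{equation}
\dot x=-\eta_1\rin^2\,gz,\qquad \dot y=\eta_1\rin^2\,\alpha x,\qquad |g-1|\le\mu .
\label{xy}
\end{equation}

\subsection{Direct solution of the single-stage model}

Without consolidation ($\alpha=0$), Eq.~\eqref{xy} gives
$z(t)=z(t_0)\exp(-\eta_1\int_{t_0}^t g\rin^2\,ds)$.
Thus $|z|$ never increases if $\mu\le1$, and it tends to zero if $\mu<1$ and
\begin{equation}
\int_{t_0}^{\infty}\rin^2\,ds=\infty .
\label{input}
\end{equation}
The two-stage model obeys a bound of the same form.

\subsection{A three-square Lyapunov function for the two-stage model}

\subsubsection{Theory}

We prove the main result in the following quantitative form. \emph{If $0<\alpha\le1-\mu$, then every solution of Eq.~\eqref{model} satisfies, for all $t\ge t_0$,}
\begin{equation}
\|(x,y)(t)\|\le 3\,\|(x,y)(t_0)\|\,
\exp\!\Big(-\frac{(1-\mu)\eta_2}{2}\int_{t_0}^t\rin^2\,ds\Big).
\label{main}
\end{equation}
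\emph{In particular, the consolidated state $(w_1,w_2)=(0,w^*)$ is uniformly globally stable for every input, and globally asymptotically stable if Eq.~\eqref{input} holds.}

Take
\begin{equation}
V=z^2+y^2+\alpha x^2 .
\label{V}
\end{equation}
Because $z=x+y$, we have $x(z+y)=z^2-y^2$ and $2xz=z^2+x^2-y^2$. Hence Eq.~\eqref{xy} gives
\begin{equation}
\begin{split}
\dot V&=\eta_1\rin^2\big[-2gz^2+2\alpha x(z+y)-2\alpha g\,xz\big]\\
&=-\eta_1\rin^2\big[\,2(g-\alpha)z^2+\alpha\big(gz^2+(2-g)y^2+gx^2\big)\big]\\
&\le-(1-\mu)\eta_2\rin^2\,(z^2+y^2+x^2).
\end{split}
\label{Vdot}
\end{equation}
The last line holds because $g$ and $2-g$ are both at least $1-\mu$, which is at least $\alpha$. Since $\alpha\le1$, it follows that $\dot V\le-(1-\mu)\eta_2\rin^2V$. Therefore $V(t)\exp\big((1-\mu)\eta_2\int_{t_0}^t\rin^2\,ds\big)$ does not increase. Finally, $z^2\le2x^2+2y^2$ and $x^2\le2z^2+2y^2$ give
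\begin{equation}
\tfrac13(x^2+y^2)\le V\le3(x^2+y^2),
\label{norm}
\end{equation}
and Eq.~\eqref{main} follows. $\blacksquare$

Condition~\eqref{input} makes precise the informal assumption in Ref.~\cite{alemi} that the input is nonzero for most of learning, and no weaker condition will do. Indeed, $0<g<2$ and $0<\alpha\le1$, so the second line of Eq.~\eqref{Vdot} also gives $\dot V\ge-4\eta_1\rin^2V$. If the integral in Eq.~\eqref{input} is finite, then $V$ stays bounded away from zero unless it starts at zero.

\subsubsection{Intuition for the third square}

The function used in Ref.~\cite{alemi} is $L=\frac12(z^2+y^2)$, for which
\[
\dot L=-\eta_1\rin^2\big[(g-\alpha)z^2+\alpha y^2\big].
\]
For $\alpha<1-\mu$ this too could be integrated directly, but the resulting rate tends to zero as $\alpha$ approaches $1-\mu$. At that endpoint the perturbation can hold $g=\alpha$. Whenever $y=0$, the early stage then unlearns exactly as fast as the late stage learns, so both $z^2$ and $y^2$ are momentarily stationary. No reweighting of these two squares can show progress there. Progress is nevertheless being made, since $|x|$ is shrinking, and the third square records it.

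Neither of the other squares can be dropped in exchange: $z^2$ and $x^2$ are both stationary when $z=0$, and $x^2$ and $y^2$ are both stationary when $x=0$. For $\mu=0$ and $\alpha=1$, the three squares enter symmetrically and $\dot V=-\eta_2\rin^2V$ holds exactly.

\subsection{The same function for the oculomotor neural integrator}

The second model of Ref.~\cite{alemi} has firing rates $\br\in\mathbb{R}^N$, recurrent weights $\Om$, and a Purkinje cell with rate $\rPC=\wPC^\top\br$:
\[
\dot{\br}=-\br+\Om\br-\kPC\rPC+\ks I_{\text{sacc}} .
\]
The vectors $\kPC$ and $\ks$ are fixed, as is the eye position readout $\bd$. They satisfy $\bd^\top\ks=1$ and $c=\bd^\top\kPC>0$. The retinal slip is
\[
\dot e=\bd^\top\dot{\br}-I_{\text{sacc}}=-c\,\rPC-\bd^\top(\mathbb{I}_N-\Om)\br ,
\]
and the learning rules are
\begin{equation}
\dot{\mathbf{w}}_{\text{PC}}=\eta_1(\dot e+\xi)\br,\qquad
\dot{\Om}=-\eta_2\rPC\,\kPC\br^\top,\qquad |\xi|\le\mu|\dot e| .
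\label{NI}
\end{equation}
As in the stability calculation of Ref.~\cite{alemi}, the second rule acts on every entry of $\Om$. Call $(\wPC,\Om)=(\mathbf{0},\Om^*)$ a \emph{tuned state} if $\bd^\top\Om^*=\bd^\top$.

We prove that, \emph{for $0<\alpha\le(1-\mu)c$:}
\begin{enumerate}
\item[(i)] \emph{Every tuned state is a uniformly globally stable state of the weights.}
\item[(ii)] \emph{If $\br$ and $\dot{\br}$ are bounded, then $\dot e$, $\rPC$, and $\bd^\top(\Om-\Om^*)\br$ tend to zero.}
\item[(iii)] \emph{If, in addition, $\br$ is persistently exciting [Eq.~\eqref{PE}], then the weights converge to a tuned state.}
\end{enumerate}

Set $\bx=c\,\wPC$, $\by=(\mathbb{I}_N-\Om)^\top\bd=-(\Om-\Om^*)^\top\bd$, and $\bz=\bx+\by$. Let $x,y,z$ now denote their inner products with $\br$, so that $x=c\,\rPC$ and $z=x+y=-\dot e$. Write $\dot e+\xi=g\dot e$ as before, and put $a=\alpha/c\le1-\mu$. Equation~\eqref{NI} gives
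\begin{equation}
\dot{\bx}=-c\eta_1\,gz\,\br,\qquad \dot{\by}=c\eta_1\,ax\,\br,\qquad
\dot{\Om}=-c^{-1}\kPC\dot{\by}^\top .
\label{vec}
\end{equation}
For $V=\|\bz\|^2+\|\by\|^2+a\|\bx\|^2$ we obtain the bracket of Eq.~\eqref{Vdot}, with $a$ in place of $\alpha$:
\begin{equation}
\dot V=c\eta_1\big[-2gz^2+2ax(z+y)-2ag\,xz\big]\le-(1-\mu)\eta_2(z^2+y^2+x^2).
\label{VdotNI}
\end{equation}
Equation~\eqref{norm} holds equally for vectors, so $\|(\bx,\by)(t)\|\le3\|(\bx,\by)(t_0)\|$. By Eq.~\eqref{vec},
\begin{equation}
\Om(t)-\Om(t_0)=-c^{-1}\kPC\big(\by(t)-\by(t_0)\big)^\top .
\label{Omega}
\end{equation}
The distance of the weights from $(\mathbf{0},\Om^*)$ is thus at most a constant times its initial value, the constant depending only on $\bd$ and $\kPC$. This proves (i).

For (ii), let $f$ be any of $x,y,z$. Integrating Eq.~\eqref{VdotNI} shows that $f^2$ is integrable. By (i), Eq.~\eqref{vec}, and the bounds on $\br$ and $\dot{\br}$, the derivative $\dot f$ is bounded. Hence $f^3$ has the integrable derivative $3f^2\dot f$, so $f$ has a limit. The limit is zero because $f^2$ is integrable.

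For (iii), Eq.~\eqref{vec} and (ii) give $\dot{\bx}\to\mathbf{0}$. Therefore $\br(s)^\top\bx(t)=x(s)+\br(s)^\top(\bx(t)-\bx(s))$ tends to zero as $t\to\infty$, uniformly for $s\in[t,t+T]$. Taking $\mathbf{v}=\bx(t)$ in Eq.~\eqref{PE} gives $\bx\to\mathbf{0}$, and likewise $\by\to\mathbf{0}$. By Eq.~\eqref{Omega}, $\Om$ converges, and the limiting weights are tuned by the definitions of $\bx$ and $\by$. $\blacksquare$

The bounds in (ii) are also assumed in Ref.~\cite{alemi}. The asymptotic conclusion that Barbalat's lemma provides there is that
$\dot L=-\eta_1[(cg-\alpha)z^2+\alpha y^2]$ tends to zero, where $L=\frac12(\|\bz\|^2+\|\by\|^2)$. This is contained in (ii). Convergence of the weights to a tuned state can fail without an excitation hypothesis, even when $\br$ never vanishes. For example, let $N=2$, let $\Om$ exchange the two coordinates, and take $\bd=\kPC=\ks=\br=(1,1)^\top/\sqrt2$ and $I_{\text{sacc}}=0$. Then any $\wPC$ orthogonal to $\br$ stays fixed forever.

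\section{Discussion}

For the toy model, the stability and convergence result of Ref.~\cite{alemi} reduces to Eq.~\eqref{Vdot} and one integration. The second derivative, the uniform continuity check, Barbalat's lemma, and the passage from $\dot L$ back to the weights all disappear, together with the smoothness and boundedness assumptions that they required. The endpoint $\alpha=1-\mu$ needs no special treatment. For the integrator, a short limiting argument remains, because the activity probes only one direction of weight space at a time. The fact proved there, that a square-integrable function with bounded derivative tends to zero, is Tao's elementary alternative to Barbalat's lemma \cite{tao,farkas}. The argument for (iii) is the standard use of persistent excitation \cite{narendra}.

The models, the thresholds, and two of the three squares are due to Alemi, Aksay, and Goldman. Adding a term to make a Lyapunov function strictly decreasing is an established technique \cite{malisoff}. The closest example that we know concerns high-order tuners, which also couple two adaptive variables. Le and Teel \cite{le} analyze them with a two-square function and Matrosov's theorem, and they obtain a strict function with a third quadratic term after augmenting the learning rule with recorded data. What is specific to the present work is the term $\alpha w_1^2$ and the identity in Eq.~\eqref{Vdot}, which handle the perturbed consolidation rules without modifying them.

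The identity also shows that the condition $\alpha\le1-\mu$ is not necessary for the toy model. If $x^2$ is given weight $\kappa>0$ in Eq.~\eqref{V}, the same algebra yields
\[
\dot V=-\eta_1\rin^2\big[((2+\kappa)g-2\alpha)z^2+(2\alpha-\kappa g)y^2+\kappa gx^2\big].
\]
If $\alpha>0$ and $2\mu\alpha<1-\mu^2$, then a value of $\kappa$ slightly below $2\alpha/(1+\mu)$ keeps all three coefficients above a positive constant for $|g-1|\le\mu$. A bound of the form of Eq.~\eqref{main} then holds with different constants. This concerns only perturbations satisfying $|\xi|\le\mu|e|$, and is compatible with the resonant amplification of additive perturbations found for $\alpha>1$ in Ref.~\cite{alemi}.

\appendix

\section{SOLUTIONS AND STABILITY NOTIONS}

A \emph{solution} is a locally absolutely continuous function on $[t_0,\infty)$ that satisfies the equations, and the bound on $\xi$, for almost every $t$. This includes every classical solution. Statements about derivatives are understood almost everywhere, and all norms are Euclidean.

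Let $\mathbf{u}$ be the deviation of the weights from an equilibrium. We establish \emph{uniform global stability} in the strong form $\|\mathbf{u}(t)\|\le C\|\mathbf{u}(t_0)\|$ for all $t\ge t_0$, with $C$ independent of $t_0$, the initial weights, the input, and the perturbation. This gives boundedness of the weights, and the usual $\varepsilon$--$\delta$ property \cite{slotine} with $\delta=\varepsilon/C$. The equilibrium is \emph{globally asymptotically stable} if, in addition, $\mathbf{u}(t)\to\mathbf{0}$ along every solution.

A signal $\br$ is \emph{persistently exciting} if there are $T,\beta>0$ such that
\begin{equation}
\int_t^{t+T}\big(\br(s)^\top\mathbf{v}\big)^2ds\ge\beta\|\mathbf{v}\|^2
\qquad\text{for all $t$ and all $\mathbf{v}$.}
\label{PE}
\end{equation}
For a scalar input this implies $\int_{t_0}^t\rin^2\,ds\ge\beta\,[(t-t_0)/T-1]$, so Eq.~\eqref{main} then gives exponential convergence, uniformly in $t_0$.

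\end{document}
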